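# The Price of Sparsity: Robust Mixtures of Experts Need Active Parameters or Routing Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse mixture of experts stores many parameters but reads few of them on each input. Puigcerver et al. (2022) asked whether the unread parameters can buy the robustness that the law of Bubeck and Sellke ties to model size. We answer this question in the setting of that law. Suppose a model stores $p$ bits and reads $a$ of them, in $k$ adaptively chosen blocks. On $n$ randomly labeled Gaussian points in dimension $d$, the least squared Lipschitz constant of an interpolant is $d/\min\{d,\,p/n,\,a/n+k\}$, up to logarithmic factors. With few routing decisions, a robust model must therefore read about $nd$ bits per input, as a dense model does. With about $d$ decisions, about $d$ bits suffice. The lower bound extends to isoperimetric mixtures, to discontinuous predictors and, under a mild condition on the gates, to real weights. In terms of the *routing entropy* $H$ we also find the sharp constant: the optimum is asymptotic to $d/(2\ln 2\,(a/n+H))$.

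## 1 Introduction

Fitting noisy data smoothly takes far more parameters than fitting it at all. On isoperimetric inputs, a model with $p$ parameters that fits $n$ samples below the noise level has Lipschitz constant $\tilde\Omega(\sqrt{nd/p})$ (Bubeck & Sellke, 2021). For a dense network this also bounds the cost of inference, since every parameter is used on every input.

Sparse mixtures of experts (MoEs) separate size from cost (Shazeer et al., 2017; Fedus et al., 2022). Puigcerver et al. (2022) therefore posed the open question of whether "functions with more parameters, but not necessarily more computational cost" can be more robust. They showed that $E$ linear experts gain a factor $\sqrt E$ in their Lipschitz constants when the data lie in $E$ orthogonal subspaces. For generic data, the best Lipschitz lower bound we know of is still the one in terms of $p$. It leaves room for a top-1 mixture to be as robust as a dense model that costs $E$ times more.

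One obstacle is that hard gates make a model discontinuous in both its input and its weights. Von Berg et al. (2026) met the same obstacle for classifiers. They overcame it by applying isoperimetry to the *distance to a decision region*, which is 1-Lipschitz however irregular the region is.

We apply their idea to a much smaller set: the part of a decision region that follows a single route. This set may have exponentially small mass, but the parameters on that route determine it completely. Isoperimetry then shows that most training points lie close to it, unless these parameters alone are numerous enough to keep it away from the sample. An adversary can thus steer almost every example to the same experts, and the others offer no protection.

**Paper Roadmap.** Section 2 reviews earlier work, and Section 3 defines routed models. Section 4 gives the law and a matching construction. Section 5 treats real weights, Section 6 determines the sharp constant, and Section 7 lists open directions. Full proofs are in the appendix.

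**Contributions.**

1) We prove a law of robustness in which the total size is replaced by the active size and a routing term (Theorem 4). It covers every deterministic form of conditional computation.

2) We match this bound up to logarithms with one layer of linear gates and ReLU experts (Theorem 6). The required active size falls by a factor of about $n$ when the number of routing decisions reaches about $d$ (Corollary 7).

3) We extend the law to real weights, with only a logarithmic dependence on the average gap between gate scores (Theorem 10).

4) We determine the exact asymptotic trade-off on Gaussian data (Theorem 11). One bit of routing entropy is worth one active bit *per training example*.

## 2 Related Work

**Laws of robustness.** The law of Bubeck & Sellke (2021) has been extended to other input distributions (Wu et al., 2023; Peter, 2026a), to dependent data (Peter, 2026b), to Bregman losses (Das et al., 2025) and to two-layer networks with unbounded weights (Shmalo, 2026). Von Berg et al. (2026) treat discontinuous classifiers. Isoperimetry had earlier been applied to the decision regions of one fixed classifier (Fawzi et al., 2018). Kumar et al. (2024) study pruned networks, whose mask is the same for all inputs. None of these results distinguishes the stored parameters from those read on a given input.

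**Theory of sparse experts.** Earlier work addresses approximation (Baykal et al., 2022), memorization without robustness (Jelassi et al., 2025), and the expressive benefit of many small experts (Boix-Adserà & Rigollet, 2025). Recent papers study estimation rates (Zoubeirou a Mayaki, 2026; Ghosh et al., 2026) and feature noise (Sun et al., 2026).

**Near-neighbor data structures.** The closest technical precedents come from cell-probe complexity. Restricting attention to the queries that share one execution is the richness method of Miltersen et al. (1998). Liu (2004), Panigrahy et al. (2010) and Yin (2016) combine arguments of this kind with isoperimetry or expansion. In particular, Yin shows that deterministic approximate near-neighbor search in the Hamming cube, with $p$ bits of memory, needs $\Omega(d/\log(p/nd))$ probes. Theorem 4 is a statistical counterpart of these bounds, for predictors that need only improve slightly on the noise level.

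Our constructions also borrow known devices: splitting the coordinates into blocks (Indyk, 2000), placing bumps at projected data points (Bubeck & Sellke, 2021), and short signatures that certify distance (Ingber et al., 2015). We know of no analogue of the sharp trade-off in Theorem 11. Its lower bound rests on a transport inequality of Fathi (2018).

## 3 Preliminaries and Notation

Let $(x_i,y_i)_{i\le n}$ be i.i.d. in $\mathbb R^d\times[-1,1]$. Predictors take values in $\mathcal Y$, which is $[-1,1]$ for regression and $\{-1,1\}$ for classification. We use the loss $\ell(u,y)=(u-y)^2/4$. It lies in $[0,1]$, is 1-Lipschitz in $u$, and equals the 0–1 loss on signs. We write $R^*$ for the Bayes risk among $\mathcal Y$-valued predictors. Norms are Euclidean unless marked otherwise.

**Definition 1 (Routed model).** A *routed model* has parameters $w=(w_1,\dots,w_E)$, divided into blocks $w_e\in\{0,1\}^{q_e}$. A fixed deterministic procedure computes $f_w(x)$. At each step it either reads a new block or stops and returns a value in $\mathcal Y$. Its choice is a Borel function of $x$ and the contents read so far.

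The *route* $I_w(x)\subseteq[E]$ is the set of blocks read. The *total size* is $p=\sum_e q_e$. Throughout, $k\in[E]$ bounds the number of blocks on any route, and the *active size* $a$ bounds the number of bits on any route.

The computation between reads is unrestricted. The definition thus includes deep and hierarchical MoEs, memory layers and decision forests. Shared layers and trainable gate weights form a block that is always read. A dense model has $E=k=1$.

**Lemma 2 (Locality).** *For each $I\subseteq[E]$ and each assignment $\omega$ to the blocks in $I$, there are a Borel set $U_{I,\omega}$ and a function $F_{I,\omega}$ with the following property. Whenever $w_I=\omega$, we have $\{x:I_w(x)=I\}=U_{I,\omega}$, and $f_w=F_{I,\omega}$ on this set.*

*Proof.* Suppose $w_I=w'_I$ and $I_w(x)=I$. By induction on the steps, the run on $(w',x)$ coincides with the run on $(w,x)$. ∎

**Definition 3 (Robust risk and slope).** For $r\ge0$, put
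$$\hat R_r(f)=\frac1n\sum_{i=1}^n\ \sup_{\|z-x_i\|\le r}\ell(f(z),y_i).$$
The *slope* of $f$ at $x$ and its empirical mean square are
$$\Lambda_f(x)=\sup_{z\ne x}\frac{|f(z)-f(x)|}{\|z-x\|},\qquad \hat\Lambda(f)^2=\frac1n\sum_{i=1}^n\Lambda_f(x_i)^2 .$$

We always have $\hat\Lambda(f)\le\mathrm{Lip}(f)$, and $\hat\Lambda(f)$ can be finite for discontinuous $f$. For a classifier, $\Lambda_f=2/h_f$, where $h_f$ is the margin used by von Berg et al. (2026).

Following Bubeck & Sellke (2021), a probability measure on $\mathbb R^d$ is *$c$-isoperimetric* if
$$\mathbb P(|g-\mathbb Eg|\ge t)\le 2e^{-dt^2/(2c)}$$
for all bounded 1-Lipschitz $g$ and all $t\ge0$. The measure $N(0,I_d/d)$ is 1-isoperimetric.

## 4 A Law of Robustness for Routed Models

We make two assumptions.

- **(H1)** The input distribution is a mixture of $K$ $c$-isoperimetric measures $\mu_1,\dots,\mu_K$.
- **(H2)** The class $\{f_w\}$ is a routed model.

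**Theorem 4 (Law of Robustness for Routed Models).** *Assume (H1) and (H2). Let $\varepsilon,\delta\in(0,1)$ satisfy*
$$n\ge 8\varepsilon^{-2}\big(K\ln(9/\varepsilon)+\ln(2/\delta)\big),\tag{1}$$
*and put*
$$D=\frac{Ka}{n}+k\ln\frac{eE}{k}+\ln\frac9\varepsilon .$$
*With probability at least $1-\delta$, for all $w$ and all $r>0$,*
$$\hat R_r(f_w)\le R^*-\varepsilon\ \implies\ r^2\le\frac{48\,cD}{\varepsilon d},\tag{2}$$
$$\hat R_0(f_w)\le R^*-\varepsilon\ \implies\ \hat\Lambda(f_w)^2\ge\frac{\varepsilon^2d}{96\,cD}.\tag{3}$$

*Proof sketch.* In each component, some route and some approximate output value together carry mass at least $(\varepsilon/9)(k/eE)^k$. By Lemma 2, the corresponding set of inputs is described by the route, the value and $a$ further bits. We apply isoperimetry to the distance from this set and take a union bound over its descriptions. Most training points then lie near an input on which $f_w$ is essentially constant. See Appendix A. ∎

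**Remark 5.** At a fixed active size, the number of experts enters only through its logarithm. Clusters matter more, since the bound treats the model as a dense one of size $Ka$. This agrees with the gain of $\sqrt E$ that Puigcerver et al. found for data with $K=E$ components.

To show that the routing term is real, we use the standard model of generic data.

- **(G)** The inputs are $N(0,I_d/d)$, the labels are independent uniform signs, and $\mathcal Y=[-1,1]$.

**Theorem 6 (Matching Bounds).** *There is an absolute constant $C$ such that the following holds under (G). Let $\lambda=\ln(nd)$. Consider $E$ blocks of $q$ bits, of which at most $k$ are read, so that $p=Eq$ and $a=kq$. Suppose $n\ge C$, $d\ge C\lambda$, $q\ge C\lambda^3$ and $p\ge Cn\lambda^2$, and put*
$$\Gamma=\min\Big\{d,\ \frac pn,\ \frac an+k\Big\}.$$

1. *For each routed model with these budgets, with probability at least $1-3/n$, every interpolant in it satisfies $\hat\Lambda(f_w)^2\ge d/(C\,\Gamma\ln(eE))$.*
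2. *Some routed model with these budgets contains, with probability at least $1-1/n$, an interpolant with $\mathrm{Lip}(f_w)^2\le C\lambda^5d/\Gamma$. It averages at most $k$ ReLU experts, each selected by a fixed top-1 linear gate, and uses $O(a+d)$ arithmetic operations.*

*Proof sketch.* Part 1 follows from Theorem 4. For part 2, we interpolate the sample separately on up to $k$ disjoint sets of coordinates, using sums of bumps. Averaging these interpolants divides the squared Lipschitz constant by their number. The gates serve only to skip bumps that vanish at the input. See Appendix B. ∎

**Corollary 7 (Cost of Robust Inference).** *Assume (G), $n\ge C$ and $d\ge C\ln(nd)$, for a sufficiently large absolute constant $C$. Each of the following holds with probability $1-O(1/n)$.*

1. *A routed model with $k\ln(eE/k)\le d/(CL^2)$ contains an $L$-Lipschitz interpolant only if $a\ge nd/(CL^2)$, whatever its total size.*
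2. *With $k=d$, an interpolant with Lipschitz constant $\tilde O(1)$ exists at total size $\tilde O(nd)$ and inference cost $\tilde O(d)$.*

*Proof.* For part 1, apply (3) with $\varepsilon=R^*=1/4$ and $\delta=1/n$, noting that $k\ln(eE/k)\ge1$. For part 2, take $E=nd$ and $q=\lceil C\lambda^3\rceil$ in Theorem 6. ∎

This answers the question of Puigcerver et al. on generic data. Inactive parameters can supply essentially all of the overparameterization that robustness requires, but only through many routing decisions. A mixture that selects a bounded number of experts out of polynomially many must read as much as a dense model to reach $L=O(1)$.

**Remark 8.** Determinism is needed. Take the construction of Theorem 6 with $k=E$, and evaluate just one of the averaged experts, chosen at random. The result interpolates, and its *expected* output has squared Lipschitz constant $\tilde O(1+nd/p)$. Theorem 4 does apply to a randomized gate whose seed is fixed independently of the data and known to the adversary.

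## 5 A Law of Robustness for Real-Valued Weights

With hard gates, a Lipschitz parameterization of the scores does not limit the information in a weight.

**Example 9 (Near-ties hide information).** Partition $\mathbb R^d$ into small cubes, and let $t(x)\ge1$ be the index of the cube containing $x$. Choose between the constant experts $\pm1$ by the sign of $2^{-t(x)}\sin(2^{t(x)}\pi w)$. This score is $\pi$-Lipschitz in $w\in[0,1]$. For non-dyadic $w$, its sign reveals the $t(x)$-th binary digit of $w$. One parameter therefore realizes every labeling of any finite set of cubes.

We exclude this behavior by adapting the co-stability of von Berg et al. (2026) to the gates.

- **(H3)** The weights lie in $[-W,W]^p$ and there are at most $M$ routes. Each route $\pi$ has a *gap* $\Delta_\pi(w,x)\le1$ and an output $F_\pi(w,x)\in\mathcal Y$, both Borel in $x$. They depend only on a set of at most $a$ weights determined by $\pi$, and are $J$-Lipschitz in those weights for the sup norm. If $\Delta_\pi(w,x)>0$, then $f_w(x)=F_\pi(w,x)$.

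For a network that makes $k$ choices among $E$ experts, $M\le E^k$. To obtain $\Delta_\pi$, force the route $\pi$ and take the smallest difference between a selected and an unselected score of the same gate, capped at 1. A final sign counts as one more gate. Bounds on $J$ are needed only on a ball, since outside it we may set $\Delta_\pi=0$ and $F_\pi=1$.

Define the *routing co-stability* by
$$S^*(w)=\min_{j\le K}\ \mathbb E_{x\sim\mu_j}\max\{0,\ \max_\pi\Delta_\pi(w,x)\}.$$

**Theorem 10.** *Assume (H1), (H3) and (1), and fix $S\in(0,1]$. With probability at least $1-\delta$, the implications (2) and (3) hold for all $r>0$ and all $w$ with $S^*(w)\ge S$, where now*
$$D=\frac{Ka}{n}\ln\Big(1+\frac{8JW}{\varepsilon S}\Big)+\ln M+\ln\frac{18}{\varepsilon S}.$$

*Proof sketch.* Round the weights on one route, and keep only the inputs whose gap survives the rounding. See Appendix C. ∎

Hence polynomial bounds on $J$, $W$ and $1/S$ cost only logarithmic factors.

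## 6 The Sharp Constant

We now replace the number of routes by their entropy. Under (G), let $Z\sim N(0,I_d/d)$ be a fresh input. The *routing entropy* $H(w)$ is the Shannon entropy of $I_w(Z)$, in bits. It is at most $k\log_2(eE/k)$, and is smaller when the load is unbalanced. Let $\bar a(w)\le a$ be the expected number of bits read on $Z$.

**Theorem 11 (Sharp Law).** *Assume (G).*

1. *Let any learner, possibly randomized, choose the parameters $w$ of a routed model, with $\mathbb E\,\bar a(w)\le\alpha n$ and $\mathbb E\,H(w)\le H$. Suppose that with probability at least $1-\delta$ we have $f_w(x_i)=y_i$ and $\Lambda_{f_w}(x_i)\le L$ for all $i$. Then*
$$L^2\ \ge\ \Big(1-\frac1n-4\delta\Big)\frac{d}{2\ln2\,(\alpha+H)}.$$
2. *Let $n\to\infty$ with $d\le n/\ln n$, $H\ge1$, $\alpha/\ln n\to\infty$ and $(\alpha+H)/d\to0$. There is a routed model that reads at most $\alpha n$ bits on every input and has $H(w)\le H$ for every $w$. With probability $1-o(1)$, it contains an interpolant with*
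$$\mathrm{Lip}(f_w)^2\ \le\ (1+o(1))\frac{d}{2\ln2\,(\alpha+H)}.$$

*Proof sketch.* For part 1, condition on everything the model reads on $Z$. This reveals at most $H$ bits about $Z$, and on average at most $\alpha$ bits about each $x_i$. A symmetrized transport inequality couples the two conditional laws. Its cross term vanishes on average, because Lemma 2 makes $Z$ and $x_i$ conditionally independent.

For part 2, the gate and a short signature of $x_i$ certify distance from $x_i$ in two orthogonal directions, so the squared distances add. See Appendices D and E. ∎

Part 1 assumes only average cost and slopes at the training points. Part 2 achieves worst-case cost and a global Lipschitz bound. The asymptotic optimum is therefore the same under each of these conventions.

## 7 Discussion and Future Work

On generic data, the robustness available to a sparse model is governed by its active bits per example plus its routing entropy. Total size acts as a cap.

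**Empirical directions.** Our results say what sparse models *can* achieve. They do not say whether gradient training finds such models, and we report no experiments. A natural test is to split the experts more finely at fixed total and active size, and to measure the robust training error.

**Theoretical directions.** Theorem 6 leaves logarithmic gaps. The model in Theorem 11 has total size exponential in $H$, and we do not know the sharp constant under an additional budget on $p$. All of our bounds concern fitting below the noise level, so robust test error on noiseless tasks is a separate question.

## A Proof of the Law of Robustness (Theorem 4)

Write $\kappa=c/d$.

**Lemma 12.** *If $\mu$ is $c$-isoperimetric and $\mu(A)\ge\beta>0$, then*
$$\mathbb E_\mu\exp\big(\mathrm{dist}(x,A)^2/(8\kappa)\big)\le3\sqrt{2/\beta}.$$

*Proof.* The function $u=\min\{\mathrm{dist}(\cdot,A),T\}$ is bounded and 1-Lipschitz. Let $m=\mathbb Eu$. Since $u=0$ on $A$, we have $\beta\le2e^{-m^2/(2\kappa)}$, so $e^{m^2/(4\kappa)}\le\sqrt{2/\beta}$. Integrating the tail bound gives
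$$\mathbb Ee^{(u-m)^2/(4\kappa)}\le1+\int_1^\infty2s^{-2}\,ds=3.$$
Now use $u^2\le2m^2+2(u-m)^2$ and let $T\to\infty$. ∎

Fix a set $V\subseteq\mathcal Y$ with $|V|\le9/\varepsilon$ such that every point of $\mathcal Y$ is within $\varepsilon/8$ of $V$. Let $\mathcal A$ be a finite family of Borel sets, chosen independently of the sample. We say that $\mathcal A$ *anchors* a class $\mathcal F$ at mass $\beta$ if, for every $f\in\mathcal F$ and $j\le K$, there are $A\in\mathcal A$ and $v\in V$ with
$$\mu_j(A)\ge\beta\qquad\text{and}\qquad|f-v|\le\varepsilon/4\ \text{ everywhere on }A.$$

**Lemma 13.** *Assume (H1) and (1), and let $\mathcal A$ anchor $\mathcal F$ at mass $\beta$. Suppose that*
$$\frac Kn\ln|\mathcal A|+\ln\frac1\beta+2\le3D.\tag{4}$$
*Then, with probability at least $1-\delta$, (2) and (3) hold for all $f\in\mathcal F$ and $r>0$.*

*Proof.* Generate each example by drawing a component $j_i$, then $x_i\sim\mu_{j_i}$, and then $y_i$ from its conditional law given $x_i$.

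For fixed $(v_1,\dots,v_K)\in V^K$ we have $\mathbb E\,\ell(v_{j_i},y_i)\ge R^*$, because $j_i$ and $y_i$ are independent given $x_i$. By Hoeffding's inequality and (1), with probability at least $1-|V|^Ke^{-n\varepsilon^2/8}\ge1-\delta/2$, all such tuples satisfy
$$\frac1n\sum_i\ell(v_{j_i},y_i)\ge R^*-\frac\varepsilon4.\tag{5}$$

Next fix $(A_1,\dots,A_K)\in\mathcal A^K$ with $\mu_j(A_j)\ge\beta$ for all $j$. The variables $d_i=\mathrm{dist}(x_i,A_{j_i})$ are i.i.d. and obey the moment bound of Lemma 12. By Markov's inequality and a union bound, with probability at least $1-\delta/2$, all such tuples satisfy
$$\frac1n\sum_id_i^2\le8\kappa\Big(\ln\big(3\sqrt{2/\beta}\big)+\frac{K\ln|\mathcal A|+\ln(2/\delta)}n\Big)\le24\kappa D.\tag{6}$$
The last step uses (4), $\ln(3\sqrt2)<3/2$ and $\ln(2/\delta)\le n/8$.

Work on both events. Given $f\in\mathcal F$, choose its pairs $(A_j,v_j)$. If $d_i<r$, the ball of radius $r$ about $x_i$ meets $A_{j_i}$. The robust loss at $x_i$ is then at least $\ell(v_{j_i},y_i)-\varepsilon/4$. By (6), the fraction of indices with $d_i\ge r$ is at most $24\kappa D/r^2$. With (5), this gives
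$$\hat R_r(f)\ge R^*-\frac\varepsilon2-\frac{24\kappa D}{r^2},$$
which implies (2).

For (3) we may assume $\hat\Lambda(f)<\infty$. Taking an infimum over the points of $A_{j_i}$ gives $|f(x_i)-v_{j_i}|\le\varepsilon/4+\Lambda_f(x_i)d_i$. By (5), (6) and Cauchy–Schwarz,
$$\hat R_0(f)\ge R^*-\frac\varepsilon2-\hat\Lambda(f)\sqrt{24\kappa D},$$
which implies (3). ∎

*Proof of Theorem 4.* At most $M=(eE/k)^k$ subsets of $[E]$ have size at most $k$. Let $\mathcal A$ consist of the sets
$$\{x\in U_{I,\omega}:\ |F_{I,\omega}(x)-v|\le\varepsilon/4\},$$
where $I$ has at most $k$ blocks and at most $a$ bits, $\omega$ is arbitrary, and $v\in V$. Then $|\mathcal A|\le2^aM|V|$.

For a given $w$, the at most $M|V|$ sets with $\omega=w_I$ cover $\mathbb R^d$. For each $j$, one of them therefore has $\mu_j$-mass at least $\beta=1/(M|V|)$. By Lemma 2, $|f_w-v|\le\varepsilon/4$ on that set. So $\mathcal A$ anchors the model at mass $\beta$.

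Since $K\le n$, the left side of (4) is at most $Ka/n+2\ln(M|V|)+2$. This is at most $3D$, and Lemma 13 applies. ∎

## B Proof of the Matching Bounds (Theorem 6)

Here and below we use Gaussian concentration: an $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$.

**1.** Apply (3) with $K=c=1$, $\varepsilon=R^*=1/4$ and $\delta=1/n$. Apply it a second time, regarding all of $w$ as one block. Since $k\ge1$ and $p\ge n$, the two applications give the claimed bound with $\min\{p/n,\,a/n+k\}$ in place of $\Gamma$.

Except with probability $ne^{-d/2}+2^{1-n}\le1/n$, all inputs have norm at most 2 and both labels occur. Every slope of an interpolant at a training point is then at least $1/2$. This covers the case $\Gamma=d$.

**2.** Rescale the inputs to be $N(0,I_d)$. It suffices to achieve $\mathrm{Lip}^{-2}\gtrsim\lambda^{-5}\Gamma$ in this scale, where $\gtrsim$ hides absolute constants. Put $m_0=\lceil100\lambda\rceil$. Below we choose integers $m\ge m_0$ and $1\le k'\le\min\{k,d/m\}$, and a radius $\rho\in[1/(3m),\,m/12]$.

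*The function.* Take $k'$ disjoint sets of $m$ coordinates, and write $z^{(j)}$ for the restriction of $z$ to the $j$-th set. For $i\ne l$, the distance $\|x_i^{(j)}-x_l^{(j)}\|_1$ has mean $2m/\sqrt\pi$ and is a $\sqrt{2m}$-Lipschitz function of a standard Gaussian vector. It is therefore at most $m/2$ with probability at most $e^{-0.09m}\le(nd)^{-9}$. With probability at least $1-1/(2n)$, all these distances exceed $m/2$ and all input coordinates lie in $[-nd,nd]$. Assume this event.

Round the coordinates of $x_i^{(j)}$ to multiples of $\rho/m$, obtaining $c_{ij}$ with $\|c_{ij}-x_i^{(j)}\|_1\le\rho$. The *record* $(c_{ij},y_i)$ takes at most $C_1m\lambda$ bits, for an absolute constant $C_1$. Records with label 0 serve as padding. Define
$$\phi(t)=(2-t/\rho)_+-(1-t/\rho)_+,\qquad g_j(z)=\sum_iy_i\,\phi\big(\|z^{(j)}-c_{ij}\|_1\big),\qquad f=\frac1{k'}\sum_jg_j .$$
Each term is a ReLU network with two hidden layers and $O(m)$ units.

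The $i$-th term of $g_j$ equals $y_i$ at $x_i$, and it vanishes unless $\|z^{(j)}-x_i^{(j)}\|_1<3\rho$. Since $6\rho\le m/2$, the terms of $g_j$ have disjoint supports. Hence $g_j$ interpolates and is $(\sqrt m/\rho)$-Lipschitz in $z^{(j)}$. So $f$ interpolates, and Cauchy–Schwarz gives
$$\mathrm{Lip}(f)^{-2}\ge k'\rho^2/m.\tag{7}$$

*Case I: $q\ge C_1nm_0\lambda$.* Take
$$m=\min\{d,\lfloor q/(C_1n\lambda)\rfloor\},\qquad\rho=m/12,\qquad k'=\min\{k,\lfloor d/m\rfloor\}.$$
One expert holds all of $g_j$, and its gate always selects it. By (7), $\mathrm{Lip}(f)^{-2}\gtrsim k'm\gtrsim\min\{d,\,a/(n\lambda)\}$. Here $k\le a/n$, so the claim follows.

*Case II: $q<C_1nm_0\lambda$.* Take $m=m_0$ and $\rho=1/(3m)$. An expert can hold $N=\lfloor q/(C_1m\lambda)\rfloor$ records, and $40\lambda\le N<n$ if $C$ is large. Let $b$ be the least integer with $2^b\ge20n/N$. Then $2^b\le40n/N\le n$, and so $b\le m$. Put
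$$k'=\min\{k,\ \lfloor d/m\rfloor,\ \lfloor E/2^b\rfloor\}.$$
Since $E/2^b\gtrsim p/(n\lambda^2)$, the hypotheses ensure $k'\ge1$.

For each $j$ we use $2^b$ experts, indexed by $\sigma\in\{\pm1\}^b$. The gate maximizes $\sum_{l\le b}\sigma_lz_l^{(j)}$, which amounts to computing $b$ signs. Expert $(j,\sigma)$ stores the records $(c_{ij},y_i)$ for which
$$\sigma_l\,x^{(j)}_{i,l}\ge-3\rho\quad\text{for all }l\le b,\tag{8}$$
and returns the sum of their terms. If the gate selects $\sigma$ at $z$, every term of $g_j$ that is nonzero at $z$ satisfies (8). The selected expert thus returns $g_j(z)$ exactly.

It remains to check that the records fit. For a fixed expert, the events (8) are independent over $i$. Each has probability at most $(1/2+3\rho/\sqrt{2\pi})^b\le e\,2^{-b}$. The load is therefore binomial with mean at most $N/6$, and it exceeds $N$ with probability at most $2^{-N}$ by the Chernoff bound. At most $nd$ experts are used, so all records fit except with probability $nd\,2^{-40\lambda}\le1/(2n)$.

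By (7),
$$\mathrm{Lip}(f)^{-2}\gtrsim\lambda^{-3}\min\{k,\ d/\lambda,\ p/(n\lambda^2)\}.$$
In this case $a/n+k=k(1+q/n)\lesssim\lambda^2k$, which proves the claim.

In both cases we clip the output to $[-1,1]$, which does not change $f$. Each selected expert uses $O(q)$ operations, and the gates use $O(d)$ in total. ∎

## C Proof for Real-Valued Weights (Theorem 10)

Put $\theta=\varepsilon S/8$. Choose a grid in $[-W,W]$ with at most $1+JW/\theta$ points that approximates every weight to within $\theta/J$. Let $\mathcal A$ consist of the sets
$$A(\pi,w',v)=\{x:\ \Delta_\pi(w',x)\ge S/4,\ \ |F_\pi(w',x)-v|\le\varepsilon/8\},$$
where $w'$ has its entries in the grid and $v\in V$. Only $a$ entries of $w'$ matter for each $\pi$, so $|\mathcal A|\le M|V|(1+JW/\theta)^a$.

Let $S^*(w)\ge S$, let $w'$ be the rounding of $w$, and fix $j$. The gaps are at most 1, so $\mu_j\{x:\max_\pi\Delta_\pi(w,x)\ge S/2\}\ge S/2$. Rounding changes each gap by at most $\theta\le S/8$. This event is therefore covered by the at most $M|V|$ sets $A(\pi,w',v)$, and one of them has mass at least $\beta=S/(2M|V|)$.

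On that set $\Delta_\pi(w,x)\ge S/8>0$. Hence $f_w(x)=F_\pi(w,x)$ and $|f_w(x)-v|\le\theta+\varepsilon/8\le\varepsilon/4$ there. So $\mathcal A$ anchors $\{f_w:S^*(w)\ge S\}$ at mass $\beta$. The left side of (4) is at most
$$\frac{Ka}n\ln\Big(1+\frac{JW}\theta\Big)+2\ln M+2\ln\frac{18}{\varepsilon S}+2\le3D,$$
and Lemma 13 applies. ∎

## D Proof of the Sharp Lower Bound (Theorem 11, part 1)

Let $\gamma=N(0,I_d)$, and let $W_2$ be the quadratic Wasserstein distance. Fathi (2018, Theorem 1.1) proves that
$$W_2^2(\nu,\rho)\le2\,\mathrm{KL}(\nu\|\gamma)+2\,\mathrm{KL}(\rho\|\gamma)$$
for probability measures $\nu,\rho$ on $\mathbb R^d$ with $\nu$ centered.

Now let $\nu,\rho$ have finite second moments and means $m_\nu,m_\rho$. Centering $\nu$ subtracts $\|m_\nu\|^2/2$ from $\mathrm{KL}(\nu\|\gamma)$, and it subtracts $\|m_\nu\|^2-2\langle m_\nu,m_\rho\rangle$ from $W_2^2(\nu,\rho)$. Hence
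$$W_2^2(\nu,\rho)\le2\,\mathrm{KL}(\nu\|\gamma)+2\,\mathrm{KL}(\rho\|\gamma)-2\langle m_\nu,m_\rho\rangle.\tag{9}$$

Rescale so that $x_i,Z\sim\gamma$. The slope bound becomes $L/\sqrt d$. Write $X=(x_i)_i$ and $Y=(y_i)_i$, and recall that $Z$ is independent of $(X,Y,w)$. Define the finitely valued variables
$$\Pi=\big(I_w(Z),\,w_{I_w(Z)}\big),\qquad T=(\Pi,Y).$$
By Lemma 2, the event $T=(I,\omega,y)$ is the intersection of $\{Z\in U_{I,\omega}\}$ and $\{w_I=\omega,\ Y=y\}$. Thus $Z$ and $(X,Y,w)$ remain independent given $T$.

For $t$ of positive probability, let $\nu_{i,t}$ and $\rho_t$ be the laws of $x_i$ and $Z$ given $T=t$. Both have bounded densities with respect to $\gamma$. Below, $\mathsf I$ and $\mathsf H$ denote mutual information and entropy in nats.

**Step 1: information.** Fix $Z=z$. The bits read, listed in order, determine the whole run, including when it stops. The possible strings therefore form a prefix-free code, and they determine $\Pi$. The source coding bound gives $\mathsf H(\Pi\mid Z)\le\alpha n\ln2$. The $x_i$ are independent of each other and of $(Y,Z)$, so
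$$\sum_i\mathsf I(x_i;T)\le\mathsf I(X;T)\le\mathsf I(X;\Pi\mid Y,Z)\le\alpha n\ln2 .$$
Given $w$, the route determines $\Pi$. Therefore
$$\mathsf I(Z;T)\le\mathsf I(Z;\Pi\mid Y,w)\le\mathsf H(\Pi\mid w)\le H\ln2 .$$

**Step 2: transport.** We have $\mathbb E\,\mathrm{KL}(\nu_{i,T}\|\gamma)=\mathsf I(x_i;T)$ and $\mathbb E\,\mathrm{KL}(\rho_T\|\gamma)=\mathsf I(Z;T)$. By conditional independence,
$$\mathbb E\big\langle\mathbb E[x_i\mid T],\,\mathbb E[Z\mid T]\big\rangle=\mathbb E\langle x_i,Z\rangle=0 .$$
Averaging (9) over $T$ and $i$ yields
$$\frac1n\sum_i\mathbb E\,W_2^2(\nu_{i,T},\rho_T)\le2\ln2\,(\alpha+H).\tag{10}$$

**Step 3: interpolation.** Given $(X,Y,w,T)$, draw $Z_i$ from an optimal coupling of $\nu_{i,T}$ and $\rho_T$, conditioned on its first coordinate being $x_i$. Then $(T,Z_i)$ has the same law as $(T,Z)$, and $\mathbb E\|x_i-Z_i\|^2=\mathbb E\,W_2^2(\nu_{i,T},\rho_T)$.

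Almost surely $Z_i\in U_\Pi$, so Lemma 2 gives $f_w(Z_i)=F_\Pi(Z_i)$. As $y_i$ is a function of $T$, it follows that
$$\frac1n\sum_i\mathbb E\big(y_i-f_w(Z_i)\big)^2=\mathbb E\,\frac1n\sum_i\big(y_i-F_\Pi(Z)\big)^2\ge1-\mathbb E\Big(\frac1n\sum_iy_i\Big)^2=1-\frac1n .$$
When the learner succeeds, $(y_i-f_w(Z_i))^2\le(L^2/d)\|x_i-Z_i\|^2$. Otherwise this square is at most 4. With (10), we obtain
$$1-\frac1n\le4\delta+\frac{L^2}{d}\cdot2\ln2\,(\alpha+H).\qquad∎$$

## E Proof of the Sharp Upper Bound (Theorem 11, part 2)

We use three standard facts. For the first two see Vershynin (2018). The third is the matrix Chernoff bound (Tropp, 2012).

- **Fact 1.** The expected maximum $M_B$ of $B$ independent standard Gaussians satisfies $M_B^2/\ln B\to2$ as $B\to\infty$.
- **Fact 2.** An $n\times m$ standard Gaussian matrix with $m\le n$ has operator norm at most $3\sqrt n$ with probability $1-o(1)$.
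- **Fact 3.** If $v_1,\dots,v_n$ are independent unit vectors in $\mathbb R^{m'}$ with $\mathbb Ev_iv_i^\top=I/m'$, then $\|\sum_iv_iv_i^\top\|\le6n/m'$ except with probability at most $m'(e/6)^{6n/m'}$.

Rescale the inputs to be standard Gaussian, and put $D=\alpha+H$. Then $D/\ln n\to\infty$ and $D=o(n/\ln n)$. Fix $\eta\in(0,1/10)$, let $s=\lceil\eta^{-2}\rceil$, and fix a power of two $B\ge2$ with $B\ge4M_B^2$. Until the last step, implied constants may depend on $\eta$ and $B$, and $n$ is large. Set
$$G_1=\Big\lfloor\frac{H-1}{\log_2(sB)}\Big\rfloor,\qquad G_2=\begin{cases}\big\lfloor(1-\eta)\alpha/\log_2(2B)\big\rfloor&\text{if }\alpha\ge\eta D,\\0&\text{otherwise,}\end{cases}$$
$$h_1=M_B\sqrt{G_1},\qquad h_2=M_B\sqrt{G_2},\qquad h=\sqrt{h_1^2+h_2^2},\qquad\tau=\eta h,\qquad r=h-4\tau .$$
In both cases
$$G_1+G_2\ge\frac{(1-\eta)D}{\log_2(sB)}-3.\tag{11}$$
Thus $h^2=\Theta(D)$, and $G_2$ is either 0 or $\Theta(D)$.

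**Step 1: two directions.** Take $G_1$ *gate groups*, each made of $s$ subgroups of $B$ coordinates. Take also $G_2$ *signature groups* of $B$ coordinates, with all groups disjoint. They use $m=B(sG_1+G_2)=\Theta(D)$ coordinates, so $m\le d$. Moreover $m\ge4h^2$ by the choice of $B$. We ignore the other coordinates and regard all inputs as points of $\mathbb R^m$.

Let $u(z)$ have entry $G_1^{-1/2}$ at the largest coordinate of $z$ in each gate group, and zeros elsewhere. Let $v_i$ have entry $\pm G_2^{-1/2}$ at the coordinate of $x_i$ of largest absolute value in each signature group, with the sign of that coordinate, and zeros elsewhere. Ties are broken by index. The vectors $u(z)$ and $v_i$ are orthogonal. Each is a unit vector, or zero if it has no groups.

Define also
$$\psi(z)=\frac1{s\sqrt{G_1}}\sum_{\text{subgroups }\mathcal S}\ \max_{l\in\mathcal S}z_l,$$
with $\psi=0$ if $G_1=0$. Then $\psi(z)\le\langle u(z),z\rangle$ and $\mathbb E\psi(x_i)=h_1$. The subgroups are disjoint, so $\psi$ has Lipschitz constant at most $s^{-1/2}\le\eta$. Similarly, $\langle v_i,x_i\rangle$ is a 1-Lipschitz function of $x_i$ with mean at least $h_2$.

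**Step 2: a good event.** Define the sets of *candidates*
$$P(z)=\{i:\langle u(z),x_i\rangle>\tau\},\qquad Q(z)=\{i:\langle v_i,z\rangle>\tau\}.$$
There is a deterministic integer $N=O(n/D)$ such that, with probability $1-o(1)$:

- (a) $\|x_i\|\le2\sqrt m$ and $\|x_i-x_l\|\ge\sqrt m$ for all $i\ne l$;
- (b) $\psi(x_i)\ge h_1-\tau$ and $\langle v_i,x_i\rangle\ge h_2-\tau$ for all $i$;
- (c) $|P(z)|\le N$ for all $z$, and $|Q(z)|\le N$ whenever $\|z\|\le3\sqrt m$.

Claims (a) and (b) follow from Gaussian concentration and a union bound, since $m/\ln n$ and $\tau^2/\ln n$ tend to infinity.

For (c), Fact 2 gives $|P(z)|\tau^2\le\sum_i\langle u(z),x_i\rangle^2\le9n$. If $G_2=0$, then $Q(z)$ is empty. Otherwise, symmetry gives $\mathbb Ev_iv_i^\top=I/m'$ on the $m'=BG_2=\Theta(D)$ signature coordinates. Since $n/(m'\ln n)\to\infty$, the failure probability in Fact 3 is $o(1)$. Hence $|Q(z)|\tau^2\le6n\|z\|^2/m'=O(n)$ whenever $\|z\|\le3\sqrt m$.

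**Step 3: the model.** On the good event, round each $x_i$ to a grid point $c_i$ with $\|c_i-x_i\|\le1$. The record $(c_i,y_i)$ takes $O(D\ln n)$ bits. Let $\phi$ equal 1 on $[0,1]$, vanish on $[r-1,\infty)$, and be linear in between. Put
$$g(z)=\sum_iy_i\,\phi(\|z-c_i\|).$$
The $i$-th term vanishes unless $\|z-x_i\|<r$. These balls are disjoint by (a), because $2r\le\sqrt m$. So $g$ interpolates and is $1/(r-2)$-Lipschitz.

The model has three kinds of blocks:

- one block holds $v_1,\dots,v_n$, in $nG_2\log_2(2B)\le(1-\eta)\alpha n$ bits;
- for each possible value of $u(z)$, one block lists $P(z)$, padded to $N$ entries;
- for each $i$, one block holds the record $(c_i,y_i)$.

On input $z$, it reads the first block and computes $Q(z)$. If $|Q(z)|>N$, it returns 0. Otherwise it reads the list for $u(z)$ and the records indexed by $P(z)\cup Q(z)$. It returns the sum of the corresponding terms, clipped to $[-1,1]$.

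For every $w$ and $z$, the number of bits read is at most
$$(1-\eta)\alpha n+O(ND\ln n)=(1-\eta)\alpha n+O(n\ln n)\le\alpha n .$$
For fixed $w$, the route is determined by $u(Z)$ and $Q(Z)$. The first has entropy at most $G_1\log_2(sB)\le H-1$. Each index belongs to $Q(Z)$ with probability at most $e^{-\tau^2/2}$. The binary entropy of a probability $t$ is at most $2\sqrt t$, so $Q(Z)$ has entropy at most $2ne^{-\tau^2/4}\le1$. Hence $H(w)\le H$.

**Step 4: the model computes $g$ everywhere.** If $|Q(z)|>N$, then $\|z\|>3\sqrt m$ by (c). By (a), $z$ is then farther than $r$ from every $x_i$, so $g(z)=0$.

Otherwise it suffices to show that every $i$ with $\|z-x_i\|<r$ is a candidate. For such an $i$, (b) gives
$$\langle u(z),z\rangle\ge\psi(z)\ge\psi(x_i)-\eta r\ge h_1-2\tau .$$
If $i$ were in neither $P(z)$ nor $Q(z)$, we would have
$$\langle u(z),z-x_i\rangle\ge h_1-3\tau,\qquad\langle v_i,x_i-z\rangle\ge h_2-2\tau .$$
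Orthogonality would then give
$$\|z-x_i\|\ge\sqrt{(h_1-3\tau)_+^2+(h_2-2\tau)_+^2}\ge h-\sqrt{13}\,\tau>r,$$
a contradiction. So $f_w=g$.

**Step 5: the constant.** In the original scale, $\mathrm{Lip}(f_w)^2\le d/(r-2)^2$. By (11),
$$(r-2)^2\ge(1-o(1))\,(1-4\eta)^2(1-\eta)\,\frac{M_B^2}{\log_2(sB)}\,D .$$
By Fact 1, the fraction tends to $2\ln2$ as $B\to\infty$ with $\eta$ fixed. For any $\zeta>0$, a small $\eta$ and a large $B$ therefore give
$$\mathrm{Lip}(f_w)^2\le\frac{(1+\zeta)\,d}{2\ln2\,(\alpha+H)}$$
with probability $1-o(1)$. Letting $\zeta\to0$ sufficiently slowly with $n$ completes the proof. ∎
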